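# Generating all maximal efficient faces of a $k$-objective linear program from a double description with delay $2^{O(\sqrt{k}\log^2 N)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be the objective set of a linear $k$-objective minimization problem. Suppose that $\tilde Y=Y+\mathbb R^k_+$ is given both by inequalities and by generating points and rays, and let $N$ be the total number of these. An algorithm is presented that lists the maximal efficient faces of all dimensions with delay $2^{O(\sqrt k\log^2N)}$. No nondegeneracy or boundedness assumption is made. For $N$ polynomial in $k$ the delay is subexponential in $k$, however many faces there are. Under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power of $k$, even for total time. Under the same hypothesis, time exponential in $k$ is needed if only one of the two descriptions is supplied. The instances used for the lower bounds have efficient rays.

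*Keywords:* Multiple criteria linear programming; Objective space analysis; Maximal efficient faces; Enumeration complexity

## 1. Introduction

The efficient set of the multiple objective linear program

(MOLP) Minimize $Cx$ subject to $x\in X$,

where $X\subseteq\mathbb R^n$ is a nonempty polyhedron and $C$ is a $k\times n$ matrix, is the union of its maximal efficient faces. Many methods for finding these faces work with the constraint polyhedron $X$ [1,7,12,17,20]. Dauer and Gallagher [5] showed that the maximal efficient faces of $X$ correspond one-to-one to those of $Y=C[X]$. They proposed to find the latter from a *double description*

$$P:=Y+\mathbb R^k_+=\{y:Hy\ge g\}=\operatorname{conv}(\mathcal Y)+\operatorname{cone}(\mathcal D)+\mathbb R^k_+, \tag{1}$$

in which the finite sets $\mathcal Y$ and $\mathcal D$ come from constraint space and the $m$ inequalities come from polarity [9]. Their Algorithm MEF finds all maximal efficient faces of dimensions $k-1$ and $k-2$. They left open how to generate the lower-dimensional ones at a reasonable cost [5, Remark 4.1(d) and Section 5].

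The purpose of this paper is to determine that cost as a function of $k$. Put
$$N=m+|\mathcal Y|+|\mathcal D|+k+1 .$$
The *delay* of an algorithm is the longest time between consecutive outputs, including the time before the first and after the last. We prove the following.

1. Given (1), all maximal efficient faces can be listed with delay $2^{O(\sqrt k\log^2N)}$, after polynomial preprocessing (Theorem 4.1).
2. Given (1), it is NP-complete to decide whether there is a maximal efficient face of dimension less than $k-2$. Under the Exponential Time Hypothesis (ETH), there is a $\delta>0$ such that the faces cannot be listed in total time $2^{\delta\sqrt k}$ times a polynomial in the input and output lengths (Theorem 5.3).
3. Given only the inequalities, or only the generators, the same ETH lower bound holds with $2^{\delta k}$ in place of $2^{\delta\sqrt k}$ (Theorem 5.4).

Thus, under ETH and for inputs of length polynomial in $k$, the optimal time per face is $2^{k^{1/2+o(1)}}$ with both descriptions and is at least $2^{\Omega(k)}$ with only one. The lower bounds use instances with efficient rays. The upper bound does not include the cost of obtaining (1).

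To our knowledge, no bound on the time per face that is subexponential in $k$ was known, even for $N=O(k)$. Given the incidences, Kaibel and Pfetsch [13] list all faces of a polytope, and Herrmann, Joswig and Pfetsch [10] list all bounded faces of a polyhedron, in polynomial time per face. However, one maximal efficient face can have exponentially many subfaces. The output-polynomial method of Bökler and Mutzel [3] concerns extreme points and fixed $k$.

If $P$ is a simplicial cone, our problem is that of listing the minimal transversals of a hypergraph. There the next solution can be found in time quasi-polynomial in the input length and the number of solutions already found [8,16]. Kobayashi, Kurita and Wasa [15] recently proved that, under ETH, polynomial time does not suffice. The analogous problem in general lattices is NP-hard [2,6], but those reductions do not supply a polyhedron with few extreme rays and few facets. Hardness of a generation problem for polyhedra given by inequalities alone was established by Khachiyan et al. [14].

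Three known ideas enter our algorithm: the traversal of a strongly connected graph on the solutions (e.g., [19]), the separation of frequent from infrequent elements [8], and universal hashing [4]. The main new result is Theorem 3.3, which shows that the maximal efficient faces carry such a graph with small, easily computed neighborhoods. Section 2 restates the problem for a cone, and Section 3 proves this theorem. The algorithm is given in Section 4 and the lower bounds in Section 5. Section 6 contains a summary.

## 2. Efficient faces and free faces

The maximal efficient faces of $Y$ and of $P$ are the same, namely the maximal sets among the sets of minimizers of $\lambda y$ with $\lambda>0$. The matrix $H$ in (1) is nonnegative. Let $h_j$ denote its $j$-th row, and let $\operatorname{id}(F)$ index the inequalities that are active on all of a face $F$. By [5, Proposition 3.1(b)], a nonempty face $F$ of $P$ is efficient if, and only if,

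$$\sum_{j\in\operatorname{id}(F)}h_j>0. \tag{2}$$

It is convenient to homogenize. Put $I=\{0,\dots,m\}$, $\phi_0(y,\tau)=\tau$ and $\phi_j(y,\tau)=h_jy-g_j\tau$ for $j\geq 1$. Then
$$K:=\{z\in\mathbb R^{k+1}:\phi_j(z)\ge0\text{ for all }j\in I\}=\operatorname{cone}(W),$$
where $W$ consists of the vectors $(y,1)$ for $y\in\mathcal Y$, the vectors $(d,0)$ for $d\in\mathcal D$, and the vectors $u_i=(e_i,0)$ for $i=1,\dots,k$. We call the elements of $I$ *rows*, the elements of $W$ *generators*, and the $u_i$ *unit generators*. Both $|I|$ and $|W|$ are at most $N$, and $N\ge3$.

Each nonempty face $F$ of $P$ is the section at $\tau=1$ of a unique face $\hat F$ of $K$. The other faces of $K$ lie in $\{\tau=0\}$. A face of $K$ is *free* if it contains no unit generator.

**Proposition 2.1.** *The map $F\mapsto\hat F$ is a bijection from the maximal efficient faces of $P$ to the maximal free faces of $K$.*

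**Proof.** We have $u_i\in\hat F$ if, and only if, the $i$-th component of the sum in (2) is zero. So $F$ is efficient exactly when $\hat F$ is free. It remains to show that every free face $G\subseteq\{\tau=0\}$ lies in $\hat F$ for some efficient $F$.

Let $\lambda$ be the sum of the $h_j$ with $j\in\operatorname{id}(G)\setminus\{0\}$. Then $\lambda>0$, since $G$ is free. The function $\lambda y$ is bounded below on $P$, so it attains its minimum $\mu$ on an efficient face $F$. The functional $\lambda y-\mu\tau$ exposes $\hat F$ and vanishes on $G$. □

The following terminology is used throughout. A row $j$ *misses* a generator $w$ if $\phi_j(w)>0$, and a set of rows misses $w$ if one of its members does. For a face $S$ of $K$ and $J\subseteq I$, put
$$S[J]=\{z\in S:\phi_j(z)=0\text{ for all }j\in J\}.$$
For $U\subseteq K$, let $\langle U\rangle$ be the smallest face containing $U$. The linear span of $F$ is written $\operatorname{lin}F$.

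A face is stored as the set of generators it contains. Given the table of which rows miss which generators, the operations above take time polynomial in $N$. So does the *completion* of a free face $G$: scan the generators $w$ in a fixed order, and replace $G$ by $\langle G\cup\{w\}\rangle$ whenever this face is free. The result is a maximal free face containing $G$. For the standard facts on polyhedra used below, see [18].

## 3. A connectedness theorem for maximal efficient faces

The first result describes the position of a maximal free face within a larger face.

**Proposition 3.1.** *Let $S$ be a face of $K$, and let $F$ be maximal among the free faces contained in $S$. Then*
$$S\subseteq\operatorname{lin}F+\operatorname{cone}\{u_i:u_i\in S\}.$$

**Proof.** The image of $S$ in $\mathbb R^{k+1}/\operatorname{lin}F$ is a pointed cone. Its extreme rays are the images of the faces $G$ with $F\subset G\subseteq S$ and $\dim G=\dim F+1$. By maximality, each such $G$ contains some $u_i$. Since $u_i\notin F=K\cap\operatorname{lin}F$, the image of $u_i$ generates the ray. □

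For $S$ and $F$ as in Proposition 3.1, a *test set* consists of the unit generators in $S$ together with a basis of $\operatorname{lin}F$ chosen from the generators in $F$. Since $F\ne K$, the basis has at most $k$ elements, and the test set has at most $2k$.

The next proposition shows that $F$ can be recovered from any free face that contains a sufficiently large part of it.

**Proposition 3.2.** *Let $S$ and $F$ be as in Proposition 3.1, with test set $T$. Suppose that $J\subseteq I$ misses at most $t$ elements of $T$, and that $B$ is a free face containing $F[J]$. Then there exist $J'\subseteq I$ and $U\subseteq W$, each with at most $t$ elements, such that*
$$F=\langle(B\cap S[J'])\cup U\rangle .$$

**Proof.** Let $U$ be the set of basis elements missed by $J$. The other basis elements lie in $F[J]$. Hence
$$F=\langle F[J]\cup U\rangle\quad\text{and}\quad\dim F-\dim F[J]\le|U|.$$
It therefore suffices to find $J'$ with $|J'|\le t$ and $B\cap S[J']=F[J]$.

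Put $\beta=\sum_{j\in J}\phi_j$ and $b=\sum_{j\in\operatorname{id}(B)}\phi_j$. Since $B$ is free, $b(u_i)>0$ for every $i$. Every generator in $F$ at which $\beta$ vanishes lies in $F[J]\subseteq B$. Hence $\beta-\varepsilon b\ge0$ on $F$ for some $\varepsilon>0$. By Farkas' Lemma, $\beta-\varepsilon b$ agrees on $\operatorname{lin}F$ with a nonnegative combination of the $\phi_j$.

Every $\phi_j$ that occurs in this combination vanishes on $F[J]$, because $\beta-\varepsilon b$ does. The restrictions of these $\phi_j$ to $\operatorname{lin}F$ thus lie in a space of dimension at most $|U|$. By Carathéodory's Theorem, there are a set $J_1$ of at most $|U|$ rows vanishing on $F[J]$ and scalars $\mu_j\ge0$ such that
$$\gamma:=\varepsilon b+\sum_{j\in J_1}\mu_j\phi_j\quad\text{agrees with }\beta\text{ on }\operatorname{lin}F .$$

For each $u_i\in S$ missed by $J$, choose a row in $\operatorname{id}(F)$ that misses $u_i$. Let $J_2$ be the set of chosen rows, and put $J'=J_1\cup J_2$. Then $|J'|\le t$ and $F[J]\subseteq B\cap S[J']$.

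Conversely, let $z\in B\cap S[J']$. By Proposition 3.1, $z=f+u$, where $f\in\operatorname{lin}F$ and $u$ is a nonnegative combination of unit generators in $S$. The rows of $J_2$ vanish at $z$ and at $f$, and hence at $u$. So $u$ involves no unit generator missed by $J$, and $\beta(u)=0$. Since also $\gamma(z)=0$, we obtain
$$0\le\beta(z)=\beta(f)=\gamma(f)=-\gamma(u).$$
But $\gamma$ is positive at every unit generator. Therefore $u=0$ and $\beta(z)=0$; that is, $z\in F[J]$. □

We now construct a small family of faces $S$ for which Proposition 3.2 will suffice. Put
$$t=\lceil\sqrt k\,\log_2N\rceil ,$$
fix a prime $r$ with $N\le r\le2N$, and regard the rows as distinct residues modulo $r$. A *progression* is a set of residues of the form $\{a,a+s,\dots,a+(c-1)s\}$ with $1\le c\le r$. There are at most $r^3$ progressions.

A *state* is a pair $(S,L)$, where $S$ is a face and $L\subseteq I$. The initial state is $(K,I)$. There are three kinds of moves.

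- *Cut:* choose a progression $Q$ and replace $S$ by $S[L\cap Q]$.
- *Filter:* choose a generator $w$ and delete from $L$ all rows that miss $w$.
- *Purge:* delete from $L$ all rows that miss more than $t/2$ of the unit generators in $S$.

Let $\mathcal S$ be the family of faces $S$ that occur in states reachable in at most $40t$ moves. A *neighbor* of a maximal free face $B$ is a free face that either belongs to $\mathcal S$ or has the form

$$\langle(B\cap S[J])\cup U\rangle,\qquad S\in\mathcal S,\quad J\subseteq I,\quad U\subseteq W,\quad |J|,|U|\le t. \tag{3}$$

At most $9N^3$ moves are available in any state. Hence all neighbors of $B$ can be generated, with repetitions, in time $N^{O(t)}$.

**Theorem 3.3.** *Let $\mathcal B$ be a nonempty family of maximal free faces that does not contain all of them. Then some member of $\mathcal B$ has a neighbor that is contained in no member of $\mathcal B$.*

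**Proof.** Call a free face *old* if it is contained in a member of $\mathcal B$, and *new* otherwise. A new face exists. Assume, for a contradiction, that no neighbor of a member of $\mathcal B$ is new.

If $t\ge k$, then $t$ rows suffice to cut any $B\in\mathcal B$ down to the smallest face of $K$, and $t$ generators suffice to span any free face. Every free face is then a neighbor of $B$, a contradiction. So assume $t<k$, and put $\rho=k/t>1$.

We construct a sequence of moves that ends with $S$ new. At any point of the construction, let $V$ be the set of generators used so far in filters. A *target* is a new face $G$ with $V\subseteq G\subseteq S$. A set $J$ of rows is *admissible* if $S[J]$ contains a target, and a row $j$ is admissible if $\{j\}$ is. Since $S$ only shrinks and $V$ only grows, an inadmissible set remains inadmissible.

Three conditions will be maintained:

(i) there is a target;

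(ii) every admissible row belongs to $L$;

(iii) no row in $L$ misses an element of $V$.

They hold initially. They are preserved by a cut for which $L\cap Q$ is admissible. They are also preserved by a filter whose generator $w$ lies in a target, since afterwards every target contains $w$, so that the deleted rows are inadmissible.

The following observation applies in every state reached within $40t$ moves.

(∗) *Let $F$ be a maximal target. Then $F$ is maximal among the free faces in $S$, and every inadmissible $J\subseteq L$ misses more than $t$ elements of any test set for $S$ and $F$.*

Indeed, a free face between $F$ and $S$ is again a target, which proves the first assertion. By (iii), the free face $F[J]$ contains $V$. It is not a target, so it is old, and it lies in some $B\in\mathcal B$. If $J$ missed at most $t$ elements of the test set, then Proposition 3.2 would make $F$ a new neighbor of $B$. This proves (∗).

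The count in Step 4 shows, inductively, that the construction stays within $40t$ moves, so that (∗) is available throughout.

*Step 1: Removing wide rows.* As long as some admissible row misses more than $t/2$ unit generators in $S$, cut with that row alone. Each such cut removes more than $t/2$ unit generators from $S$, so there are at most $2\rho$ of them. Then purge. The purge deletes only inadmissible rows, so (i)–(iii) still hold. From now on, each row in $L$ misses at most $t/2$ unit generators in $S$.

*Step 2: Deleting inadmissible rows.* We claim that, in any later state, at most $2\rho\ln N+1$ filters suffice to delete the set $Z$ of all currently inadmissible rows of $L$.

Fix a maximal target $F$ and a test set. By (∗) and Step 1, each row in $Z$ misses more than $t/2$ of the at most $k$ basis elements of $F$. Hence, whichever rows of $Z$ remain, some basis element is missed by at least a fraction $1/(2\rho)$ of them. Filter with that element. The face $F$ remains a target, so this can be repeated. Since $|Z|\le N$, the claim follows.

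*Step 3: Removing heavy generators.* Suppose that every generator in $S$ is missed by at most $D$ rows of $L$, where $D$ is an integer with $1\le D\le N$. Call a generator *heavy* if it lies in $S$ and is missed by more than $D/2$ admissible rows. No move can make a generator heavy. We claim that if there are $\nu>0$ heavy generators, then a single admissible cut removes at least $\nu/(20\rho)$ of them from $S$.

Choose $\alpha$ uniformly from $\{1,\dots,r-1\}$, and give row $j$ the *position* $\alpha j\bmod r$. Divide the positions $0,\dots,r-1$ into $D$ intervals, called *bins*, each with at most $\lceil r/D\rceil$ elements. For $j\ne j'$, the residue $\alpha(j-j')$ is uniformly distributed over the nonzero residues. So $j$ and $j'$ share a bin with probability at most
$$\frac{2(\lceil r/D\rceil-1)}{r-1}\le\frac2D .$$

Let $w$ be heavy, and let $R_w$ be the set of admissible rows that miss it. Write $d=|R_w|>D/2$. For $j\in R_w$, let $n_j$ count the rows of $R_w$ in the bin of $j$. The expectation of $n_j$ is at most $1+2d/D$, and the number of bins meeting $R_w$ is $\sum_{j\in R_w}1/n_j$. By Jensen's inequality, the expectation of this number is at least
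$$\frac d{1+2d/D}\ge\frac D4 .$$
We may therefore fix $\alpha$ so that at least $\nu D/4$ pairs consist of a heavy generator $w$ and a bin meeting $R_w$.

In each bin, read the rows of $L$ in order of position. Close a *segment* as soon as the rows read since the previous segment of that bin form an inadmissible set. This yields $\kappa$ disjoint inadmissible segments in all, and one admissible, possibly empty, remainder in each bin.

Take a test set for $S$ and a maximal target. By (∗), each segment misses more than $t$ of its at most $2k$ elements. Each of these elements is a generator in $S$, so it is missed by at most $D$ segments. Hence
$$\kappa t\le2kD,\quad\text{that is,}\quad\kappa\le2\rho D .$$

The *pieces* are the nonempty sets among the following: the remainders, the segments with their last rows removed, and the singletons formed by those last rows that are admissible. There are at most $2\kappa+D\le5\rho D$ pieces, and together they contain every admissible row. Each piece is admissible and lies in one bin. It also has the form $L\cap Q$, because an interval of positions corresponds to a progression with difference $\alpha^{-1}$.

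It follows that at least $\nu D/4$ pairs consist of a heavy generator and a piece that misses it. So some piece misses at least $\nu/(20\rho)$ heavy generators. Cutting with this piece proves the claim.

Since $\nu\le N$, at most $20\rho\ln N+1$ cuts leave no heavy generator. If Step 2 is then applied, every generator in $S$ is missed by at most $\lfloor D/2\rfloor$ rows of $L$.

*Step 4: Conclusion.* After Step 1, start with $D=N$ and repeat the round consisting of Step 3 followed by Step 2. After at most $2\log_2N$ rounds we have $D=0$. Since $\rho\ln N>1$ and $\rho\le\sqrt k/\log_2N$, one round takes at most
$$22\rho\ln N+2\le24\rho\ln N\le17\sqrt k$$
moves. The total number of moves is thus at most
$$2\rho+1+34\sqrt k\log_2N\le37t .$$

In the final state, every row in $L$ vanishes on $S$. Let $G$ be a target. The rows in $\operatorname{id}(G)$ are admissible, so by (ii) they vanish on $S$. Hence $S=G$. This face is new and belongs to $\mathcal S$, so it is a neighbor of every member of $\mathcal B$. This is the desired contradiction. □

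**Corollary 3.4.** *Draw an arc from each maximal free face to the completion of each of its neighbors. The resulting directed graph on the maximal efficient faces of $P$ is strongly connected, and its out-degrees are at most $2^{O(\sqrt k\log^2N)}$.*

**Proof.** The family of faces reachable from a given one contains the completion of every neighbor of each of its members. By Theorem 3.3, it consists of all maximal free faces. The degree bound follows from $N^{O(t)}=2^{O(\sqrt k\log^2N)}$. □

## 4. Application to multiple objective linear programming

Targets and admissible sets occur only in the proof of Theorem 3.3. The algorithm does not need to recognize them, because it tries every sequence of at most $40t$ moves. Its input is the double description (1), which may contain redundancies.

**Algorithm AMEF** (All Maximal Efficient Faces)

*Step 1.* Determine which rows miss which generators. If the smallest face $K[I]$ is not free, stop: there is no efficient point. Otherwise, place its completion in a queue and in a dictionary.

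*Step 2.* Remove the first face $B$ from the queue. Output
$$\operatorname{conv}\{y\in\mathcal Y:(y,1)\in B\}+\operatorname{cone}\{d\in\mathcal D:(d,0)\in B\}.$$

*Step 3.* Generate the neighbors of $B$ and compute their completions. Add each completion that is not yet in the dictionary to both the dictionary and the queue.

*Step 4.* If the queue is empty, stop. Otherwise, go to Step 2.

**Theorem 4.1.** *Given a double description (1) with rational data, Algorithm AMEF outputs each maximal efficient face of $Y$ exactly once. Step 1 takes polynomial time, and thereafter the delay is $2^{O(\sqrt k\log^2N)}$.*

**Proof.** The algorithm is a breadth-first search of the graph in Corollary 3.4. By Proposition 2.1, it outputs each maximal efficient face once. Between consecutive outputs it executes Step 3 once, which examines $N^{O(t)}$ faces. If the dictionary is a binary trie on the sets of generators, then each face is processed in time polynomial in $N$. □

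**Remarks 4.2.** (a) By [5, Proposition 2.1], the maximal efficient faces of $X$ are the sets $C^{-1}[F]\cap X$, where $F$ runs through the output.

(b) After Step 1, no arithmetic with the data is performed, and no linear program is solved.

(c) The delay is $2^{o(k)}$ whenever $\log N=o(k^{1/4})$. For fixed $k$, the theorem gives nothing new. The constants have not been optimized, and no claim is made about practical performance. The storage is polynomial in $N$ per face found.

**Example 4.3.** Let $k$ be even, and let $P=\{y:Hy\ge0\}$, where $H$ is block diagonal with $k/2$ blocks
$$\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
Here $N=O(k)$. By (2), a maximal efficient face is obtained by making exactly one row of each block active. There are $2^{k/2}$ such faces, each of dimension $k/2$. Thus the output can be exponentially longer than the input, and for $k\ge6$ no maximal efficient face has dimension $k-1$ or $k-2$.

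To illustrate Proposition 3.2, take $S=K$. Let $F$ and $B$ be maximal free faces that differ only in the first block, where their active rows are $j$ and $j'$, respectively. The set $J=\{j'\}$ misses two unit generators and one extreme ray of $F$. We have $F[J]=B\cap K[\{j\}]$, and adjoining that ray recovers $F$.

## 5. Lower bounds

In this section $\ell$ denotes the length of the input, and $M$ the number of maximal efficient faces. An algorithm may report a face by its active rows, by its generators, or by a weight vector that exposes it.

We use CNF formulas with $p\ge3$ variables and $q$ nonempty clauses $\Lambda_1,\dots,\Lambda_q$, in which each variable occurs at most three times. The literals of variable $j$ are written $j^+$ and $j^-$. Satisfiability of such formulas is NP-complete, by the usual replacement of each variable by a cycle of copies. ETH asserts that, for some $c'>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{c'v})$. By the Sparsification Lemma [11] and the same replacement, ETH implies that, for some $c>0$, our formulas cannot be decided in time $O(2^{c(p+q)})$.

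Put $k=2p+2pq$. Take a coordinate $s_\lambda$ for each literal $\lambda$, and coordinates $\xi_{ij},\eta_{ij}$ for $1\le i\le q$ and $1\le j\le p$. Let $\Gamma\subseteq\mathbb R^k$ be the cone defined by

$$s_\lambda\ge0, \tag{4}$$

$$\eta_{ij}\ge0,\qquad\xi_{ij}\le s_{j^+},\qquad\xi_{ij}\le s_{j^-},\qquad\xi_{ij}\le\eta_{i'j}\quad(i<i'), \tag{5}$$

$$\sigma_i:=\sum_{\lambda\in\Lambda_i}s_\lambda+\sum_{j=1}^p(\xi_{ij}-\eta_{ij})\ge0 . \tag{6}$$

This cone is pointed. The last inequalities in (5) are included in order to keep the number of extreme rays small.

**Lemma 5.1.** *A set of generators of $\Gamma$ can be computed in polynomial time.*

**Proof.** Let $\Gamma_0$ be the cone defined by (4) and (5), and write $e(\cdot)$ for the coordinate vectors. Let $\omega_{ij}$ have entry 1 in $s_{j^+}$, in $s_{j^-}$, in $\xi_{i'j}$ for $i'\ge i$, and in $\eta_{i'j}$ for $i'>i$, and entry 0 elsewhere. The vectors
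$$\omega_{ij},\qquad e(s_\lambda),\qquad e(\eta_{ij}),\qquad-e(\xi_{ij})$$
belong to $\Gamma_0$.

They also generate it. Given a point of $\Gamma_0$, put $\theta_{0j}=0$ and $\theta_{ij}=\max\{0,\xi_{1j},\dots,\xi_{ij}\}$. The vector $\sum_{i,j}(\theta_{ij}-\theta_{i-1,j})\omega_{ij}$ has entry $\theta_{ij}$ in $\xi_{ij}$, entry $\theta_{i-1,j}$ in $\eta_{ij}$, and entry $\theta_{qj}$ in $s_{j^\pm}$. By (4) and (5), subtracting it from the point leaves $\xi\le0$, $\eta\ge0$ and $s\ge0$.

Call $e(\eta_{ij})$ and $-e(\xi_{ij})$ *consumers* for clause $i$. At these vectors, $\sigma_i=-1$ and all other $\sigma_{i'}$ vanish. Call $\omega_{ij}$ and $e(s_\lambda)$ *suppliers*. At a supplier, the $\sigma_i$ are nonnegative integers with sum at most 4. We say that it has $\sigma_i$ *slots* for clause $i$.

List all vectors obtained from a supplier by adding, for each of its slots, at most one consumer for the clause of that slot. There are polynomially many such vectors, and all lie in $\Gamma$.

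Now write a point of $\Gamma$ as a nonnegative combination of suppliers and consumers. Let $\alpha_i$ be the suppliers' total contribution to $\sigma_i$. By (6), the coefficients of the consumers for clause $i$ sum to at most $\alpha_i$. Fill each slot for clause $i$ at random: use each consumer with probability equal to its coefficient divided by $\alpha_i$, and leave the slot empty with the remaining probability. (If $\alpha_i=0$, leave it empty.) The expected resulting vectors, weighted by the coefficients of the suppliers, sum to the given point. Hence the listed vectors generate $\Gamma$. □

Call a point of $\Gamma$ *strict* if it satisfies all of (5) and (6) strictly.

**Lemma 5.2.** (a) *For each $j$ there is a strict point $a_j$ whose only positive $s$-coordinates are $s_{j^+}$ and $s_{j^-}$.*

(b) *The formula is satisfiable if, and only if, some strict point has $\min\{s_{j^+},s_{j^-}\}=0$ for every $j$.*

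**Proof.** Put $\varepsilon=1/(4p)$.

(a): Take $s_{j^\pm}=2q+1$, $\xi_{ij}=2i$ and $\eta_{ij}=2i-1$. For $j'\ne j$, take $s_{j'^\pm}=0$, $\xi_{ij'}=-\varepsilon$ and $\eta_{ij'}=\varepsilon$. Then (5) holds strictly, and $\sigma_i\ge1-2p\varepsilon>0$.

(b): Given a satisfying assignment, let $s$ be the indicator vector of the true literals, and take all $\xi_{ij}=-\varepsilon$ and $\eta_{ij}=\varepsilon$. This point is as required. Conversely, at a point of the stated kind, $\xi_{ij}<0<\eta_{ij}$ for all $i$ and $j$. By (6), every clause then contains a literal with $s_\lambda>0$. No two of these literals are complementary. □

**Theorem 5.3.** (a) *Given a double description (1), it is NP-complete to decide whether there is a maximal efficient face of dimension less than $k-2$.*

(b) *Under ETH, there is a $\delta>0$ such that no algorithm, given (1), lists all maximal efficient faces in total time $2^{\delta\sqrt k}(\ell+M)^{O(1)}$.*

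*Both statements hold even if $P$ is a pointed cone, the description is irredundant, and $\ell$ is polynomial in $k$.*

**Proof.** Membership in NP is clear, since the maximality and the dimension of a given free face can be checked in polynomial time.

The points $a_1,\dots,a_p$ of Lemma 5.2 are linearly independent, and their sum is interior to $\Gamma$. Extend them to a basis of $\mathbb R^k$ by interior points of $\Gamma$, obtained by slightly perturbing this sum in coordinate directions. Let $A$ be the matrix whose columns are this basis, and consider (MOLP) with $X=\Gamma$ and $C=A^{-1}$. The cone $Y=A^{-1}\Gamma$ contains $\mathbb R^k_+$, so $P=Y$. By Lemma 5.1, a double description with $\mathcal Y=\{0\}$ is computable in polynomial time. Redundancies can be removed by linear programming.

We identify the faces of $P$ with those of $\Gamma$. By (2), a face is efficient exactly when it contains no column of $A$. Hence a proper face is efficient exactly when it contains no $a_j$. In particular, every facet defined by an inequality of (5) or (6) is efficient.

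Every point that is not strict lies in such a facet. Indeed, an inequality of (5) or (6) that is active at the point is a positive combination of facet inequalities active there. These cannot all come from (4), which involves neither $\xi$ nor $\eta$.

The smallest face containing a strict point is defined by inequalities from (4) alone. It contains $a_j$ if, and only if, both $s_{j^+}$ and $s_{j^-}$ are positive at the point. So a strict point is efficient exactly when it satisfies the condition in Lemma 5.2(b). There are now two cases.

- If the formula is unsatisfiable, no strict point is efficient. All maximal efficient faces are then facets, and $M\le\ell$.
- If it is satisfiable, some maximal efficient face contains a strict point. The relative interior points of this face are strict and efficient, so at least $p$ coordinates $s_\lambda$ vanish on it. Its dimension is at most $k-p<k-2$.

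This proves (a).

For (b), run a supposed algorithm for the time it is allowed when $M=\ell$. The formula is unsatisfiable if, and only if, the algorithm stops in that time and reports only facets. Since $\sqrt k\le2(p+q)$, this contradicts ETH for $\delta=c/4$. □

The final result shows that Theorem 4.1 depends on having both halves of (1).

**Theorem 5.4.** *Under ETH, there is a $\delta>0$ such that no algorithm lists all maximal efficient faces in total time $2^{\delta k}(\ell+M)^{O(1)}$ when $P$ is given only by inequalities. The same is true when $P$ is given only by generators. Both statements hold even if $P$ is a pointed cone and $\ell$ is polynomial in $k$.*

**Proof.** Put $k=3p+q$, and let $\Gamma'\subseteq\mathbb R^k$ be defined by
$$s_\lambda\ge0,\quad\eta_i\ge0,\quad\xi_j\le s_{j^+},\quad\xi_j\le s_{j^-},\quad\sigma'_i:=\sum_{\lambda\in\Lambda_i}s_\lambda+\sum_{j=1}^p\xi_j-\eta_i\ge0 .$$
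This cone is pointed and full-dimensional. Let $a'_j$ have entry 1 in $s_{j^+}$, $s_{j^-}$ and $\xi_j$, and entry 0 elsewhere. The inequalities that are inactive at $a'_j$ are exactly $s_{j^\pm}\ge0$ and all the inequalities $\sigma'_i\ge0$.

Call $x\in\Gamma'$ a *witness* if $\sigma'_i(x)>0$ for all $i$ and the smallest face containing $x$ contains no $a'_j$. Given the first condition, the second says that $\min\{s_{j^+},s_{j^-}\}=0$ for all $j$. At a witness, therefore, $\xi\le0$, and every clause has a literal with $s_\lambda>0$. Conversely, the indicator vector of a satisfying assignment, with $\xi=0$ and $\eta=0$, is a witness. So a witness exists if, and only if, the formula is satisfiable.

*Inequalities only.* Extend $a'_1,\dots,a'_p$ to a basis by interior points of $\Gamma'$, and let $P$ be $\Gamma'$ written in this basis. The $q$ faces $\{\sigma'_i=0\}$ are efficient. The efficient points outside them are exactly the witnesses.

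*Generators only.* The dual cone of $\Gamma'$ is pointed and full-dimensional, and it is generated by the functionals in the inequalities above. Because of the coordinates $\eta_i$, the functionals $\sigma'_1,\dots,\sigma'_q$ are linearly independent. Extend them to a basis by interior points of the dual cone, and let $P$ be the dual cone written in this basis.

The faces of $P$ are the sets $x^\perp=\{f\in P:f(x)=0\}$ with $x\in\Gamma'$. The face $x^\perp$ is efficient exactly when $\sigma'_i(x)>0$ for all $i$. It lies in $(a'_j)^\perp$ exactly when $a'_j$ belongs to the smallest face containing $x$. Hence the $p$ efficient faces $(a'_j)^\perp$ cover the efficient set if, and only if, there is no witness.

In both cases we have at most $p+q$ known efficient faces, which cover the efficient set exactly when the formula is unsatisfiable. When they do, $M\le p+q$. Run a supposed algorithm for the time allowed with this bound on $M$. If it stops, test by linear programming whether each reported face lies in a known one. This decides satisfiability. Since $k\le3(p+q)$, it contradicts ETH for $\delta=c/4$. □

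## 6. Summary and conclusion

Given the input of Algorithm MEF of Dauer and Gallagher, the maximal efficient faces of every dimension can be listed with delay $2^{O(\sqrt k\log^2N)}$. The reason is a connectedness property. Starting from any one face, all the others are reached by steps that each require only $O(\sqrt k\log N)$ choices among polynomially many alternatives. Under ETH, the power $1/2$ of $k$ is optimal, and neither description alone permits a bound subexponential in $k$.

The lower bounds are proved for cones, that is, for the local problem of finding the maximal efficient faces through one efficient extreme point. Theorem 4.1 also covers bounded $Y$, but we have not determined whether a smaller exponent is possible in that case. It also remains open whether the delay can be reduced to $f(k)N^{O(\sqrt k)}$ for some function $f$, which would be of interest when $k$ is small and $N$ is large.

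## References

[1] Armand, P., "Finding all maximal efficient faces in multiobjective linear programming", *Mathematical Programming* 61 (1993) 357–375.

[2] Babin, M.A., and Kuznetsov, S.O., "Dualization in lattices given by ordered sets of irreducibles", *Theoretical Computer Science* 658 (2017) 316–326.

[3] Bökler, F., and Mutzel, P., "Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems", in: *Algorithms – ESA 2015*, Lecture Notes in Computer Science 9294, Springer, 2015, 288–299.

[4] Carter, J.L., and Wegman, M.N., "Universal classes of hash functions", *Journal of Computer and System Sciences* 18 (1979) 143–154.

[5] Dauer, J.P., and Gallagher, R.J., "A combined constraint-space, objective-space approach for determining high-dimensional maximal efficient faces of multiple objective linear programs", *European Journal of Operational Research* 88 (1996) 368–381.

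[6] Defrain, O., and Nourine, L., "Dualization in lattices given by implicational bases", *Theoretical Computer Science* 814 (2020) 169–176.

[7] Ecker, J.G., Hegner, N.S., and Kouada, I.A., "Generating all maximal efficient faces for multiple objective linear programs", *Journal of Optimization Theory and Applications* 30 (1980) 353–381.

[8] Fredman, M.L., and Khachiyan, L., "On the complexity of dualization of monotone disjunctive normal forms", *Journal of Algorithms* 21 (1996) 618–628.

[9] Gallagher, R.J., and Saleh, O.A., "A representation of an efficiency equivalent polyhedron for the objective set of a multiple objective linear program", *European Journal of Operational Research* 80 (1995) 204–212.

[10] Herrmann, S., Joswig, M., and Pfetsch, M.E., "Computing the bounded subcomplex of an unbounded polyhedron", *Computational Geometry* 46 (2013) 541–551.

[11] Impagliazzo, R., Paturi, R., and Zane, F., "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences* 63 (2001) 512–530.

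[12] Isermann, H., "The enumeration of the set of all efficient solutions for a linear multiple objective program", *Operational Research Quarterly* 28 (1977) 711–725.

[13] Kaibel, V., and Pfetsch, M.E., "Computing the face lattice of a polytope from its vertex-facet incidences", *Computational Geometry* 23 (2002) 281–290.

[14] Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., and Gurvich, V., "Generating all vertices of a polyhedron is hard", *Discrete & Computational Geometry* 39 (2008) 174–190.

[15] Kobayashi, Y., Kurita, K., and Wasa, K., "An ETH-based quasipolynomial lower bound for Dualization", arXiv:2610.11473, 2026.

[16] "Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time", arXiv:2612.11633, 2026.

[17] Sayin, S., "An algorithm based on facial decomposition for finding the efficient set in multiple objective linear programming", *Operations Research Letters* 19 (1996) 87–94.

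[18] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, New York, 1986.

[19] Schwikowski, B., and Speckenmeyer, E., "On enumerating all minimal solutions of feedback problems", *Discrete Applied Mathematics* 117 (2002) 253–265.

[20] Yu, P.L., and Zeleny, M., "The set of all nondominated solutions in linear cases and a multicriteria simplex method", *Journal of Mathematical Analysis and Applications* 49 (1975) 430–468.
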